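# Moving sets are not the worst case for the projection algorithm for inverse quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection algorithm, with constant step size $\alpha$ and projection parameter $\lambda$, for strongly monotone Lipschitz inverse quasi-variational inequalities. Trinh and Vuong extended its linear convergence, for small steps, from moving sets to all constraints satisfying a Lipschitz projection condition. We show that such an extension has a limit. For $\alpha\lambda=3/2$ we construct a box-valued problem in $\mathbb R^{12}$ with an orbit of period six, although the algorithm converges linearly on every moving-set problem with the same constants. Let $q<1$ be the contraction bound of the unrelaxed method. In the worst case over all dimensions, the rate $q$ persists for moving sets exactly when $-q^2\le\alpha\lambda-1\le q^2/(1+q^2)$. For general constraints the left endpoint is unchanged, but the admissible over-relaxation is strictly smaller for every $q$. Our upper and lower bounds for it are both asymptotic to $\frac{\sqrt5-1}{2}q^2$ as $q\to0$. We also obtain the exact step-size condition for general constraints when $\alpha\lambda\le6/5$.

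**Keywords:** Inverse quasi-variational inequality; projection algorithm; moving set; linear convergence; lower bound; periodic orbit

**Mathematics Subject Classifications:** 47J20; 49J40; 49M37

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be a mapping, and let $\Phi:\mathbb R^n\to2^{\mathbb R^n}$ have nonempty closed convex values. The inverse quasi-variational inequality problem (IQVIP) asks for a point $x^*$ with
$$f(x^*)\in\Phi(x^*)\quad\text{and}\quad\langle x^*,y-f(x^*)\rangle\ge0\quad\forall y\in\Phi(x^*).\tag{1}$$
It models control by tolls or taxes when the target set depends on the control [1–3].

We assume throughout that $f$ is $L$-Lipschitz continuous and $\gamma$-strongly monotone, and that
$$\|P_{\Phi(x)}(z)-P_{\Phi(x')}(z)\|\le\kappa\|x-x'\|\quad\forall x,x',z\in\mathbb R^n.\tag{2}$$
The basic example of (2) is a *moving set* $\Phi(x)=g(x)+\Omega$, where $g$ is $\kappa$-Lipschitz and $\Omega$ is closed and convex [4]. We consider the projection algorithm with constant parameters $\alpha,\lambda>0$:
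$$x_{k+1}=x_k+\alpha\big[P_{\Phi(x_k)}(f(x_k)-\lambda x_k)-f(x_k)\big].\tag{3}$$

Dey and Reich [5] proved linear convergence of (3) for moving sets, in a parameter range that includes some values $\alpha\lambda>1$, and asked about more general constraints. Trinh and Vuong [3] obtained linear convergence under (2). They assume in particular that
$$\eta:=\gamma-\kappa-\tfrac12(1+L^2+\lambda^2)+\lambda\gamma>0,\qquad\alpha<\frac{2\eta}{(2L+\kappa+\lambda)^2},\tag{4}$$
which forces $\alpha\lambda<1/4$. Both papers allow variable steps. Later work gives sufficient conditions for inertial versions [6,7], and for mappings that are strongly monotone only at the solution [7].

These results leave a natural question unsettled:

*If algorithm (3) works for all moving sets with given constants, does it work equally well for all constraints satisfying (2) with the same constants?*

The first aim of this paper is to show that it does not. The second is to measure the difference. Put
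$$q=\sqrt{1-2\alpha\gamma+\alpha^2L^2}+\alpha\kappa,\qquad b=\alpha\lambda-1.\tag{5}$$
For $b=0$ the iteration map is $q$-Lipschitz [5, proof of Theorem 3.2]. For $0<\theta<r\le1$ define
$$F(\theta,r)=\frac{\theta^2}{r^2}\Big(r+\theta(1+r)+\frac r{r-\theta}+\frac{r^2}{1-\theta}\Big),\tag{6}$$
and let $\beta=\beta(q)$ be the unique root of $F(\beta,q^2)=1$. For $0<q<1$, and in the worst case over all dimensions, we prove the following.

| | Moving sets | All constraints satisfying (2) |
|---|---|---|
| The error is $O(q^k)$ | if and only if $-q^2\le b\le\frac{q^2}{1+q^2}$ | true if $-q^2\le b\le\beta\frac{1-\beta}{1+\beta^2}$; false if $b<-q^2$ or $b>\beta$ |
| $q<1$ implies convergence | if and only if $\alpha\lambda\le3/2$ | true if $\alpha\lambda\le6/5$; false if $\alpha\lambda\ge1.432$ |

For every $q$ we have $\beta(q)<q^2/(1+q^2)$, so the two classes differ. As $q\to0$ the two bounds for general constraints agree asymptotically, and the admissible over-relaxation is that of moving sets divided by the golden ratio. In all our counterexamples for $q<1$, the mapping $f$ is the identity and the values of $\Phi$ are compact boxes, the kind of set used in the applications of [3]. We know of no earlier separation of the two classes for (3).

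Several tools come from elsewhere. The case $b<0$ adapts Fukushima's descent argument for the regularized gap function [8]. Summing inequalities between iterates at different times is the idea behind Zames–Falb multipliers [9] and their exponentially weighted forms [10,11]. Building cycles by duality with such inequalities, in a higher dimension if necessary, follows [12,13]; see also [14]. Those multiplier results concern a fixed monotone nonlinearity, which is what a moving set provides. Here both the estimates and the examples must handle a set whose shape changes with the iterate.

Section 2 reformulates the algorithm. Section 3 contains the convergence results, and Section 4 the lower bounds.

## 2. Preliminaries

Let $q\in(0,1)$ and $b>-1$. A *$(q,b)$-instance* is a problem (1), in any finite dimension, together with parameters such that $\alpha\lambda=1+b$ and the first expression in (5) is at most $q$. We say that *the rate $q$ holds* on a class of instances if every sequence (3) of every instance in the class satisfies $\|x_k-x^*\|=O(q^k)$.

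The function $F(\cdot,r)$ increases continuously from $0$ to $\infty$ on $(0,r)$. Hence $\beta(q)\in(0,q^2)$ is well defined for $0<q\le1$. Direct evaluation gives $0.43<\beta(1)<0.432$.

We use standard properties of projections from [15]. In particular, $P_A$ and $I-P_A$ are nonexpansive.

**Lemma 2.1.** *For a $(q,b)$-instance, put $C(x)=x-\alpha f(x)+\alpha\Phi(x)$.*

(a) *Algorithm (3) is $x_{k+1}=P_{C(x_k)}(-bx_k)$.*

(b) *$\|P_{C(x)}(z)-P_{C(x')}(z)\|\le q\|x-x'\|$ for all $x,x',z$. For a moving set, $C(x)=T(x)+\alpha\Omega$ with $T$ $q$-Lipschitz.*

(c) *Problem (1) has a unique solution $x^*$. If $\|x_{k+1}-x_k\|=O(\rho^k)$ with $\rho<1$, then $\|x_k-x^*\|=O(\rho^k)$.*

*Proof.* The mapping $M=I-\alpha f$ is $\sqrt{1-2\alpha\gamma+\alpha^2L^2}$-Lipschitz, and
$$P_{C(x)}(z)=M(x)+\alpha P_{\Phi(x)}\big((z-M(x))/\alpha\big)=z-(I-P_{\alpha\Phi(x)})(z-M(x)).$$
The first equality gives (a). The second, together with (2), gives (b). For a moving set take $T=M+\alpha g$.

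A point $x$ solves (1) if and only if $x\in C(x)$ and $\langle x,w-x\rangle\ge0$ for all $w\in C(x)$. This is equivalent both to $x=P_{C(x)}(0)$ and to $x=P_{C(x)}(-bx)$. The former equation has a unique solution by (b). Under the assumption in (c), the sequence converges at rate $\rho$, and by continuity its limit satisfies the latter equation. ∎

If $f=I$, $L=\gamma=\alpha=1$ and $\lambda=1+b$, then $C=\Phi$ and the first expression in (5) equals $\kappa$. Our counterexamples have this form.

Let $\sigma_A(u)=\sup_{a\in A}\langle a,u\rangle$ be the support function of $A$.

**Lemma 2.2.** *Let $A,B$ be nonempty closed convex sets with $\|P_A(z)-P_B(z)\|\le\delta$ for all $z$. Then $\sigma_A$ and $\sigma_B$ are finite on the same convex cone, and $\sigma_A-\sigma_B$ is $\delta$-Lipschitz on it.*

*Proof.* The function
$$\varphi_A(z)=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,A)^2=\sup_{a\in A}\big(\langle a,z\rangle-\tfrac12\|a\|^2\big)$$
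has gradient $P_A$. Hence $u\mapsto(\varphi_A-\varphi_B)(tu)/t$ is $\delta$-Lipschitz for every $t>0$. Now let $t\to\infty$ and use $\varphi_A(tu)/t\uparrow\sigma_A(u)$, together with $\sigma_A(0)=\sigma_B(0)=0$. ∎

## 3. Linear convergence analysis

In this section $r=q^2$.

**Theorem 3.1.** *Let $q\in(0,1)$ and $\beta=\beta(q)$. If*
$$-q^2\le b\le\beta\,\frac{1-\beta}{1+\beta^2},$$
*then the rate $q$ holds on all $(q,b)$-instances.*

*Proof.* The case $b=0$ follows from Lemma 2.1, so let $b\ne0$. Note that $|b|\le r<q$.

*Step 1: an inequality for two iterates.* For $k\in\mathbb Z$ put $k'=\max\{k,1\}$ and
$$y_k=x_{k'}+bx_{k'-1},\qquad D_k(v)=\langle x_{k'},v\rangle+\sigma_{C(x_{k'-1})}(-v).$$
Each $D_k$ is sublinear. Since $x_{k'}$ is the projection of $-bx_{k'-1}$ onto $C(x_{k'-1})$,
$$D_k\ge0,\qquad D_k(y_k)=0.\tag{7}$$
By Lemma 2.2, all $D_k$ are finite on one convex cone $\mathcal K$, which contains every $y_k$.

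Define $z_k=y_1/(1+b)$ for $k\le1$ and $z_k=y_k-bz_{k-1}$ for $k\ge2$. Then $y_k=z_k+bz_{k-1}$ for all $k\in\mathbb Z$, and $z_k-x_k=(-b)^{k-1}(z_1-x_1)$ for $k\ge1$. So there is a constant $K$ such that, with $e_k=K|b|^{\max\{k-2,0\}}$,
$$\|z_k-x_{k'}\|\le e_k/4,\qquad\|z_{k-1}-x_{k'-1}\|\le e_k/4.$$

Let $j<k$, and let $v,\tilde v\in\mathcal K$ satisfy $v-\tilde v=z_k-z_j$. Put
$$R=D_k(\tilde v)-D_k(v)+D_j(v)-D_j(\tilde v).$$
Lemmas 2.1 and 2.2 give
$$\begin{aligned}R&\le q\|x_{k'-1}-x_{j'-1}\|\,\|z_k-z_j\|-\langle x_{k'}-x_{j'},z_k-z_j\rangle\\&\le\big(q\|z_{k-1}-z_{j-1}\|+e_j\big)\|z_k-z_j\|-\|z_k-z_j\|^2.\end{aligned}$$
Therefore
$$\|z_k-z_j\|^2+2R\le\big(q\|z_{k-1}-z_{j-1}\|+e_j\big)^2.\tag{8}$$

We shall find nonnegative numbers $Q_k,S_k,\varepsilon_k$ such that $Q_k$ dominates a fixed positive multiple of $\|z_k-z_{k-1}\|^2$, and
$$Q_k+2(S_k-rS_{k-1})\le\big(q\sqrt{Q_{k-1}}+\varepsilon_k\big)^2,\qquad\sum_{k\ge1}q^{-k}\varepsilon_k<\infty.\tag{9}$$
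This suffices. Indeed, $V_k=Q_k+2S_k$ then satisfies $\sqrt{V_k}\le q\sqrt{V_{k-1}}+\varepsilon_k$, so $\sqrt{V_k}=O(q^k)$. It follows that $\|x_k-x_{k-1}\|=O(q^k)$, and Lemma 2.1(c) applies.

*Step 2: the case $b=-c<0$.* Here $z_k=y_k+cz_{k-1}$, so every $z_k$ belongs to $\mathcal K$. Put
$$Q_k=\|z_k-z_{k-1}\|^2,\qquad S_k=(1-c)D_k(z_{k-1}).$$
Use (8) with $j=k-1$, $v=y_k$ and $\tilde v=(1-c)z_{k-1}$. By (7) and sublinearity, $D_{k-1}(z_{k-1})\le cD_{k-1}(z_{k-2})$. Hence $R\ge S_k-cS_{k-1}\ge S_k-rS_{k-1}$, and (9) holds with $\varepsilon_k=e_{k-1}$.

*Step 3: the case $b>0$.* Choose $\theta\in(0,\beta]$ with $b=\theta(1-\theta)/(1+\theta^2)$. Then $b<\theta<r$. Put
$$h_k=\sum_{i\ge0}\theta^iz_{k-i}=\sum_{i\ge0}\frac{\theta^{i+1}-(-b)^{i+1}}{\theta+b}\,y_{k-i},\qquad a_{k,j}=h_k+\theta h_{j-1}.$$
The second sum is a nonnegative combination of the finitely many vectors $y_1,\dots,y_{k'}$. Thus $h_k$ and $a_{k,j}$ belong to $\mathcal K$.

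We have $z_k=h_k-\theta h_{k-1}$ and $y_k=h_k+(b-\theta)h_{k-1}-b\theta h_{k-2}$. By the choice of $\theta$, for all $j,k$,
$$a_{k,j}-a_{j,k}=z_k-z_j,\qquad a_{k,j}=y_k+\theta a_{j-1,k}+b\theta a_{k-2,k}.\tag{10}$$
Let $H_{k,j}=D_k(a_{j,k})-D_k(a_{k,j})$, so that $H_{k,k}=0$. By the first identity in (10), inequality (8) holds with $R=H_{k,j}+H_{j,k}$.

Define weights
$$w_0=\theta^2,\qquad w_1=\theta,\qquad w_i=(\theta/r)^{i-2}\ \ (i\ge2),\qquad w_{-i}=r^iw_i\ \ (i\ge1).$$
Their sum is $W=\theta^2+X$, where
$$X=\theta(1+r)+\frac r{r-\theta}+\frac{r^2}{1-\theta}\ge1.$$
We claim that
$$w_i\ge\theta w_{i+1}\quad(i\in\mathbb Z),\qquad w_{-2}\ge\theta w_{-1}+b\theta W.\tag{11}$$
For $i\ne-2$ the first inequality is immediate from $\theta^2<r$. For the second, $bW\le b(1+\theta^2)X\le\theta X$, so
$$\theta w_{-1}+b\theta W\le\theta^2(r+X)=r^2F(\theta,r)\le r^2=w_{-2}.$$

Fix $l\in\mathbb Z$ and write $G_i=D_l(a_{l+i,l})\ge0$. The second identity in (10) and (7) give $H_{l,l+i}\ge G_i-\theta G_{i-1}-b\theta G_{-2}$. Multiplying by $w_i$, summing, and using (11), we obtain
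$$\sum_{i\le m}w_iH_{l,l+i}\ge0\qquad\text{for every }m\ge0.\tag{12}$$

Now put
$$Q_k=\sum_{i\ge1}w_{-i}\|z_k-z_{k-i}\|^2,\qquad S_k=\sum_{l\le k}r^{k-l}\sum_{i\ge1}w_{-i}\,(H_{l,l-i}+H_{l-i,l}).$$
All these series converge absolutely, because $z_l$, $h_l$ and $D_l$ are constant for $l\le1$. Collect the terms of $S_k$ by the first index of $H$, using $w_{-i}=r^iw_i$. By (12),
$$S_k=\sum_{l\le k}r^{k-l}\sum_{i\le k-l}w_iH_{l,l+i}\ge0.$$

Finally, multiply (8) for $j=k-i$ by $w_{-i}$ and sum over $i\ge1$. Minkowski's inequality yields the first part of (9), with
$$\varepsilon_k^2=\sum_{i\ge1}w_{-i}e_{k-i}^2=O(\theta^k).$$
Here we used $w_{-i}=O(\theta^i)$ and $b^2<\theta$. Since $\sqrt\theta<q$, the second part of (9) holds too. ∎

Moving sets admit a larger range.

**Theorem 3.2.** *Consider a $(q,b)$-instance with a moving set. If $0<b\le q^2/(1+q^2)$, then $\|x_k-x^*\|=O(q^k)$. If $0<b\le1/2$, then $x_k$ converges linearly to $x^*$.*

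*Proof.* Let $\Delta$ denote the backward difference. Write $x_k=T(x_{k-1})-u_k$ with $-u_k\in\alpha\Omega$, and put $y_k=x_k+bx_{k-1}$. Since $T(x_{k-1})-u_j\in C(x_{k-1})$, the projection inequality gives
$$E_{k,j}:=\langle y_k,u_k-u_j\rangle\ge0.$$
For $k\ge3$,
$$\langle\Delta u_k,\Delta y_k\rangle=E_{k,k-1}+E_{k-1,k},\qquad\langle\Delta u_{k-1},\Delta y_k\rangle=E_{k,k-2}-E_{k,k-1}-E_{k-1,k-2}.\tag{13}$$
With $t_k=T(x_{k-1})-T(x_{k-2})$ we have $\Delta y_k=t_k+bt_{k-1}-\Delta u_k-b\Delta u_{k-1}$. Take the inner product with $\Delta y_k$, and use (13) and Young's inequality:
$$\|\Delta y_k\|^2+2(1-b)E_{k,k-1}\le\|t_k+bt_{k-1}\|^2+2bE_{k-1,k-2}.\tag{14}$$

Let $s_k=r\|\Delta x_{k-1}\|^2-\|t_k\|^2\ge0$. Apply the identity
$$\|v+bw\|^2=(1-b)\|v\|^2+b\|v+w\|^2-b(1-b)\|w\|^2$$
to $(t_k,t_{k-1})$ and to $(\Delta x_{k-1},\Delta x_{k-2})$. Since $\|t_k+t_{k-1}\|\le q\|x_{k-1}-x_{k-3}\|$, we get
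$$\|t_k+bt_{k-1}\|^2\le r\|\Delta y_{k-1}\|^2-(1-b)s_k+b(1-b)s_{k-1}.$$
Together with (14), this shows that $V_k=\|\Delta y_k\|^2+2(1-b)E_{k,k-1}+(1-b)s_k$ satisfies
$$V_k\le r\|\Delta y_{k-1}\|^2+2bE_{k-1,k-2}+b(1-b)s_{k-1}.\tag{15}$$

If $b\le r(1-b)$, then $V_k\le rV_{k-1}$, so $\|\Delta y_k\|=O(q^k)$. As $\Delta x_k=\Delta y_k-b\Delta x_{k-1}$ and $b<q$, the first assertion follows from Lemma 2.1(c).

If $b\le1/2$, then (15) gives $V_k\le V_{k-1}-(1-r)\|\Delta y_{k-1}\|^2$. Moreover, $\|\Delta x_k\|^2\le2\|\Delta y_k\|^2+\frac12\|\Delta x_{k-1}\|^2$. Hence $\tilde V_k=V_k+\frac{1-r}4\|\Delta x_{k-1}\|^2$ satisfies
$$\tilde V_{k+1}\le\tilde V_k-\tfrac{1-r}8\big(\|\Delta y_k\|^2+\|\Delta x_{k-1}\|^2\big).$$
By (13), $E_{k,k-1}\le\langle t_k-\Delta x_k,\Delta y_k\rangle$. So $\tilde V_k$ is at most a constant multiple of $\|\Delta y_k\|^2+\|\Delta x_{k-1}\|^2$. Therefore $\tilde V_k$ decreases geometrically, which proves the second assertion. ∎

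**Corollary 3.3.** *Fix $L\ge\gamma>0$, $\kappa\ge0$ and $\alpha,\lambda>0$ with $\alpha\lambda\le6/5$. The following are equivalent.*

(i) *Every problem with these constants has a unique solution, and (3) converges linearly to it from every starting point.*

(ii) *$\kappa<\gamma$ and $\alpha<2(\gamma-\kappa)/(L^2-\kappa^2)$.*

*For moving sets, the same equivalence holds for $\alpha\lambda\le3/2$.*

*Proof.* Let $q$ be given by (5). Since $q\ge1-\alpha(\gamma-\kappa)$, squaring shows that (ii) is equivalent to $q<1$.

Suppose that $q<1$. The instance is a $(\tilde q,b)$-instance for all $\tilde q<1$ close to $1$. Since $F(1/3,1)=14/27$ and $F(1/2,1)=3/2$, we have $\beta(\tilde q)\in(1/3,1/2)$ for such $\tilde q$. On this interval $\theta(1-\theta)/(1+\theta^2)>1/5$. Thus Theorem 3.1 covers $-1<b\le1/5$. For moving sets, Theorem 3.2 covers the remaining values $b\le1/2$.

Conversely, on $\mathbb C=\mathbb R^2$ take $f(x)=ax$ with $a=\gamma+\mathrm i\sqrt{L^2-\gamma^2}$, and $\Phi(x)=\{\kappa\zeta x\}$. Choose $|\zeta|=1$ so that $1-\alpha a=|1-\alpha a|\zeta$. This is a moving set, $0$ is a solution, and $|x_k|=q^k|x_0|$. So (i) fails when $q\ge1$. ∎

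**Remark 3.1.** The last example also shows that no value of $\lambda$ gives a worst-case rate below $q$. For the constants $(L,\gamma,\kappa,\lambda)=(2.2,2,1,2)$ used in [3], condition (4) allows $\alpha<0.00293$, whereas the exact range is $\alpha<25/48\approx0.52$.

## 4. Lower bounds and counterexamples

### 4.1. Building an instance from scalar sequences

Fix $0<\rho\le1$, $b>-1$ and $N\ge2$. For an $N$-periodic real sequence $\xi$, put
$$\hat\xi(j)=\rho\,\xi(j)+b\,\xi(j-1).$$
We call $\xi$ a *profile* if $\hat\xi(0)=0$ and one of the following holds:

- **Type I:** $\hat\xi(j)\le0$ for all $j$.
- **Type II:** $\xi(0)>0$, and $\hat\xi(j)\le0$ whenever $\xi(j)>0$.

Type I profiles will produce intervals of fixed length. Type II profiles will produce intervals that can shrink to a point, and these are the source of the separation.

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_m$ be profiles with sum $\xi$, and put*
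$$B_j=\rho^j\big(\xi(j)+\xi(-j)\big)-(1+\rho^{2j})\,\xi(0).$$
*Assume that $\xi(0)<0$ and $B_j>0$ for $1\le j\le N/2$. Then there are a number $\nu<1$ and a mapping $\Phi$ on $\mathbb R^{mN}$, whose values are compact boxes, with the following properties.*

(a) *Condition (2) holds with $\kappa=\nu\rho$. If all profiles have type I, then $\Phi$ is a moving set with this constant.*

(b) *For $f=I$, $\alpha=1$ and $\lambda=1+b$, the solution is $0$, and (3) has an orbit with $\|x_k\|=\rho^k\|x_0\|\ne0$. If $\rho=1$, this orbit is $N$-periodic and nonconstant.*

(c) *For $\rho<1$ and fixed types, $\nu$ is a continuous function of $\rho$ and of the values of the profiles.*

*Proof.* Index the coordinates by $(a,i)\in\{1,\dots,m\}\times\mathbb Z/N\mathbb Z$. For $k\ge0$ define
$$v_k^{a,i}=\rho^k\xi_a(k-i),\qquad u_k^{a,i}=\begin{cases}\rho^k,&i\equiv k,\\0,&\text{otherwise.}\end{cases}$$
The cyclic shift $(Uv)^{a,i}=v^{a,i-1}$ is an isometry, and $v_{k+1}=\rho Uv_k$. Since $\langle u_k,v_l\rangle=\rho^{k+l}\xi(l-k)$,
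$$\langle u_k-u_{k+j},v_k-v_{k+j}\rangle=-\rho^{2k}B_j,\qquad\langle u_k,v_k\rangle=-\rho^{2k}|\xi(0)|.\tag{16}$$

*Step 1: a contraction.* Let $d$ be the distance from $j\ge1$ to $N\mathbb Z$. Then
$$B_j=\rho^{j-d}B_d+|\xi(0)|(1-\rho^{j-d})(1-\rho^{j+d}),\qquad B_0=0.$$
If $\rho<1$, it follows that $B_j\ge(1-\rho)^2|\xi(0)|$ for $j>N/2$. If $\rho=1$, then $B_j=B_d$, and we only need the indices $0\le k<N$.

Let $\mu>0$ be the minimum of $B_1,\dots,B_{\lfloor N/2\rfloor}$ and $(1-\rho)^2|\xi(0)|$. When $\rho=1$, replace the last number by $|\xi(0)|$.

Take two different pairs $(v,u)$ and $(v',u')$ among the pairs $(v_k,u_k)$ and $(0,0)$. Let $k$ be the smaller index, where $(0,0)$ has index $\infty$. By (16),
$$\langle u-u',v-v'\rangle\le-\mu\rho^{2k},\qquad\|u-u'\|\le2\sqrt m\,\rho^k,\qquad\|v-v'\|\le2\|v_0\|\rho^k.$$
In particular $v\neq v'$. With $t=\mu/(4m)$ we obtain
$$\|(v+tu)-(v'+tu')\|^2\le\|v-v'\|^2-t\mu\rho^{2k}\le\nu_0^2\|v-v'\|^2,\qquad\nu_0^2=1-\frac{t\mu}{4\|v_0\|^2}<1.$$
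Kirszbraun's theorem [16] states that a Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. So there is a $\nu_0$-Lipschitz mapping $T_0$ on $\mathbb R^{mN}$ with $T_0(0)=0$ and $T_0(v_k)=v_k+tu_k$.

*Step 2: the boxes.* Let $\ell$ be the maximum of $t/\xi_a(0)$ over the profiles of type II, with $\ell=0$ if there are none. Put $\epsilon=1/(1+\ell)$ and $T=(1-\epsilon)I+\epsilon T_0$. Define
$$\delta^{a,i}(v)=\begin{cases}\epsilon t,&\xi_a\text{ of type I},\\\epsilon t\max\{v^{a,i},0\}/\xi_a(0),&\xi_a\text{ of type II},\end{cases}$$
$$\mathcal B(v)=\prod_{a,i}\big[T^{a,i}(v)-\delta^{a,i}(v),\ T^{a,i}(v)\big],\qquad\Phi(x)=\mathcal B(\rho Ux).$$

The projection of a fixed number onto an interval moves by at most the larger displacement of the two endpoints. Given $v,v',z$, select in each coordinate the endpoint with the larger displacement. This gives a diagonal matrix $\Lambda$ with entries in $[0,\ell]$ such that
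$$\|P_{\mathcal B(v)}(z)-P_{\mathcal B(v')}(z)\|\le\big\|\big((1-\epsilon)I-\epsilon\Lambda\big)(v-v')+\epsilon\big(T_0(v)-T_0(v')\big)\big\|.$$
The diagonal entries of $(1-\epsilon)I-\epsilon\Lambda$ lie in $[0,1-\epsilon]$. So the right-hand side is at most $\nu\|v-v'\|$, where $\nu=1-\epsilon(1-\nu_0)<1$.

If all profiles have type I, then $\Phi(x)$ is a fixed cube translated by the $\nu\rho$-Lipschitz mapping $T(\rho Ux)$. This proves (a), and the formula for $\nu$ proves (c).

*Step 3: the orbit.* Since $0\in\Phi(0)$, the solution is $0$. For $k\ge1$ we have $\Phi(v_{k-1})=\mathcal B(v_k)$ and $T(v_k)=v_k+\epsilon tu_k$. The point to be projected has coordinates
$$-bv_{k-1}^{a,i}=v_k^{a,i}-\rho^{k-1}\hat\xi_a(k-i).$$

If $i\equiv k$, this coordinate equals $v_k^{a,i}$. It belongs to its interval, whose upper endpoint is $v_k^{a,i}+\epsilon t\rho^k$ and whose length is at least $\epsilon t\rho^k$.

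If $i\not\equiv k$, the upper endpoint is $v_k^{a,i}$. When $\hat\xi_a(k-i)\le0$, the coordinate lies at or above this endpoint. Otherwise $\xi_a$ has type II and $\xi_a(k-i)\le0$, so the interval is a single point.

In every case the projection is $v_k^{a,i}$. By Lemma 2.1(a), $x_k=v_k$ is an orbit of (3). It is nonconstant because $B_1>0$. ∎

**Example 4.1.** Take $\rho=1$, $b=1/2$ and $N=6$. Listing the values at $j=0,\dots,5$, let
$$\xi_1=(-14,0,0,0,-56,28),\qquad\xi_2=(1,-50,25,-12,6,-2).$$
Then $\hat\xi_1=(0,-7,0,0,-56,0)$, so $\xi_1$ has type I. The sequence $\xi_2$ is positive only at $j=0,2,4$, where $\hat\xi_2$ vanishes, so it has type II. Their sum is $(-13,-50,25,-12,-50,26)$, which gives
$$B_1=2,\qquad B_2=1,\qquad B_3=2.$$
Lemma 4.1 yields a box-valued problem in $\mathbb R^{12}$ with
$$L=\gamma=\alpha=1,\qquad\lambda=3/2,\qquad\kappa<1,$$
on which (3) has an orbit of period six. By Theorem 3.2, the algorithm converges linearly on every moving-set problem with these five constants, in every dimension.

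### 4.2. The thresholds

**Theorem 4.2.** *Let $q\in(0,1)$ and $b>-1$. In each of the following cases there is a $(q,b)$-instance, with $f=I$ and with compact boxes as values of $\Phi$, that has an orbit satisfying $\|x_k-x^*\|=\rho^k\|x_0-x^*\|\ne0$ for some $\rho>q$:*

(a) *$b>\beta(q)$;*

(b) *$b>q^2/(1+q^2)$;*

(c) *$b<-q^2$.*

*In (b) and (c), $\Phi$ can be taken to be a moving set.*

*Moreover, if $b>\beta(1)$, then for some $q<1$ there is a box-valued $(q,b)$-instance with a nonconstant periodic orbit. If $b>1/2$, it can be taken to be a moving set.*

*Proof.* We give profiles that depend continuously on $\rho\in[q,1]$, keep their types, and satisfy the strict inequalities of Lemma 4.1 at $\rho=q$. By continuity and Lemma 4.1(c), these inequalities and $\nu\rho<q$ then hold for some $\rho>q$, as required. The constructions for (a) and (b) are also valid with $q$ replaced by $1$. Lemma 4.1 with $\rho=1$ then gives the periodic orbits.

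For (a) and (b) we start from sequences $p$ supported in $[-J,J]$. We take $N=2J+3$ and $\xi(j)=\rho^{-j}p(j)$ for $|j|\le J+1$. On this range,
$$\hat\xi(j)=\rho^{1-j}\big(p(j)+bp(j-1)\big),$$
so the type of $\xi$ does not depend on $\rho$. At $\rho=q$, with $r=q^2$, a sum $p$ of such sequences gives
$$B_j=p(j)+r^jp(-j)-(1+r^j)p(0),\qquad1\le j\le J+1.\tag{17}$$

(a) Let $p_1$ take the values $-1,b,-b^2$ at $-2,-1,0$ and vanish elsewhere. It has type I. Its contributions to (17) are
$$A_1=rb+(1+r)b^2,\qquad A_2=(1+r^2)b^2-r^2,\qquad A_j=(1+r^j)b^2\quad(j\ge3).$$
Only $A_2$ can be negative. Summing two geometric series gives
$$A_2+bA_1+\sum_{j\ge3}(b/r)^{j-2}A_j=r^2\big(F(b,r)-1\big)\qquad(0<b<r),\tag{18}$$
while the series diverges for $b\ge r$. Since $b>\beta(q)$, we can choose $J\ge3$ and $\vartheta\in(0,1)$ such that
$$A_2+\vartheta\Big(bA_1+\sum_{j=3}^J(b/r)^{j-2}A_j\Big)>0.\tag{19}$$

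We now use profiles of type II to transfer the surplus in the other $A_j$ to the index $2$. Let $d_j$ take the value $-1$ at $j-1$ and the value $b$ at $j$, and vanish elsewhere. Define
$$t_J=0,\qquad t_{j-1}=bt_j+\vartheta r^{-j}A_j\quad(j=J,\dots,3).$$
For $\omega>0$ put
$$p_2=\omega d_0+\vartheta A_1d_2+\sum_{\substack{2\le j<J\\ j\text{ even}}}t_jd_{-j},\qquad p_3=\omega d_0+\sum_{\substack{3\le j<J\\ j\text{ odd}}}t_jd_{-j}.$$
Within each of $p_2$ and $p_3$, the summands have disjoint supports. Every positive value, including the one at $0$, is therefore equal to $-b$ times the preceding value. So both sequences have type II.

Let $p=p_1+p_2+p_3$. In the limit $\omega=0$ we have $p(0)=-b^2$, and (17) gives
$$\begin{aligned}B_1&=(1-\vartheta)A_1,\\B_2&=A_2+\vartheta bA_1+br^2t_2,\\B_j&=A_j+r^j(bt_j-t_{j-1})=(1-\vartheta)A_j\qquad(3\le j\le J),\\B_{J+1}&=A_{J+1}.\end{aligned}$$
Since $t_2=\vartheta\sum_{j=3}^Jb^{j-3}r^{-j}A_j$, the number $B_2$ is the left-hand side of (19). Thus all the required inequalities are strict, and they persist for small $\omega>0$.

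(b) Put $s=2r^2/(1+r)\le1$ and $J=3$. Let $p$ take the values
$$-1,\quad b,\quad-b^2,\quad-s,\quad bs,\quad-b^2s$$
at $-2,\dots,3$, and vanish elsewhere. It has type I, and
$$B_1=A_1-s,\qquad B_2=A_2+bs,\qquad B_3=b^2(1+r^3-s)>0,\qquad B_4=A_4>0.$$
At $b=r/(1+r)$ we have
$$A_1=s,\qquad A_2+bA_1=0.\tag{20}$$
So $B_1$ and $B_2$ vanish there. Both are strictly increasing in $b>0$, and hence both are positive for $b>r/(1+r)$.

(c) Let $c=-b\in(q^2,1)$. If $c>q$, take $\Phi\equiv[-1,1]$ on $\mathbb R$ and $x_0=1$, so that $x_k=c^k$.

If $c\le q$, take $N=3$ and $\omega=c/\rho\le1$. Let $\xi$ have the values $-\omega,-\omega^2,-1$ at $0,1,2$. Then $\hat\xi=(0,0,\rho(\omega^3-1))$, so $\xi$ has type I. Finally,
$$B_1=(\omega-\rho)(1-\rho\omega),$$
which is positive at $\rho=q$ because $q^2<c<1$. ∎

**Corollary 4.3.** *Let $q\in(0,1)$.*

(a) *The rate $q$ holds on all moving-set $(q,b)$-instances if and only if $-q^2\le b\le q^2/(1+q^2)$.*

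(b) *For $-1<b\le0$, the rate $q$ holds on all $(q,b)$-instances if and only if it holds on those with moving sets.*

(c) *The interval $\beta(q)<b\le q^2/(1+q^2)$ is nonempty. For $b$ in this interval, the rate $q$ holds for moving sets and fails for box-valued constraints. Every $b\in(0,1/2)$ belongs to such an interval for some $q$.*

(d) *Let $0<s\ne\frac{\sqrt5-1}2$ be fixed, and put $b=sq^2$. For all sufficiently small $q$, the rate $q$ holds on all $(q,b)$-instances if and only if $s<\frac{\sqrt5-1}2$.*

*Proof.* Parts (a) and (b) follow from Theorems 3.1, 3.2 and 4.2.

By (18) and (20), $F(r/(1+r),r)>1$ for $r=q^2$. Hence $\beta(q)<q^2/(1+q^2)$, and the second sentence of (c) follows from (a) and Theorem 4.2(a). For a given $b\in(0,1/2)$, take $q^2=b/(1-b)$.

For fixed $s\in(0,1)$ we have $F(sr,r)\to s^2/(1-s)$ as $r\to0$. This limit equals $1$ exactly at $s=(\sqrt5-1)/2$. By monotonicity of $F(\cdot,r)$,
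$$\lim_{q\to0}\frac{\beta(q)}{q^2}=\lim_{q\to0}\frac{\beta(q)}{q^2}\cdot\frac{1-\beta(q)}{1+\beta(q)^2}=\frac{\sqrt5-1}2.$$
Theorems 3.1 and 4.2(a) now give (d). ∎

## 5. Conclusion

For $\alpha\lambda\le1$, passing from moving sets to general constraints satisfying (2) changes neither the step-size condition for convergence nor the range in which the rate $q$ holds. For every $\alpha\lambda\in(1,3/2)$, general constraints are strictly worse in rate for suitable constants. At $\alpha\lambda=3/2$ they can cycle while all moving-set problems with the same constants converge.

We have determined the thresholds exactly for moving sets, and asymptotically as $q\to0$ for general constraints. For fixed $q$, the range between $\beta(1-\beta)/(1+\beta^2)$ and $\beta$ remains undecided. We also do not know the largest $\alpha\lambda$ for which $q<1$ guarantees convergence for all constraints; the supremum lies between $6/5$ and $1.432$. Variable step sizes are not treated here.

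## References

[1] He B, He X, Liu H. Solving a class of constrained 'black-box' inverse variational inequalities. Eur J Oper Res. 2010;204:391–401.

[2] Aussel D, Gupta R, Mehra A. Gap functions and error bounds for inverse quasi-variational inequality problem. J Math Anal Appl. 2013;407:270–280.

[3] Trinh TQ, Vuong PT. The projection algorithm for inverse quasi-variational inequalities with applications to traffic assignment and network equilibrium control problems. Optimization. 2024. doi:10.1080/02331934.2024.2329788

[4] Nesterov Y, Scrimali L. Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin Dyn Syst. 2011;31:1383–1396.

[5] Dey S, Reich S. A dynamical system for solving inverse quasi-variational inequalities. Optimization. 2023. doi:10.1080/02331934.2023.2173525. Preprint version: arXiv:2204.05707.

[6] Hai PV, Trinh TQ, Vuong PT. Second order continuous and discrete dynamical systems for solving inverse quasi-variational inequalities. arXiv:2601.11300.

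[7] Tran VN. Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems. arXiv:2612.30359.

[8] Fukushima M. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math Program. 1992;53:99–110.

[9] Zames G, Falb PL. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J Control. 1968;6:89–108.

[10] Lessard L, Recht B, Packard A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J Optim. 2016;26:57–95.

[11] Freeman RA. Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates. In: Proceedings of the American Control Conference; 2018.

[12] Seiler P, Carrasco J. Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468.

[13] Kharitenko A, Scherer CW. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

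[14] Goujaud B, Taylor A, Dieuleveut A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[15] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. New York: Springer; 2011.

[16] Kirszbraun MD. Über die zusammenziehende und Lipschitzsche Transformationen. Fund Math. 1934;22:77–108.
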